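# The Trial Length Needed for Counterfactually Fair Reinforcement Learning under Serially Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactually fair reinforcement learning (RL) acts on the states that an individual would have had under each value of a sensitive attribute. Zhang et al. (2026) recover these states by quantile matching when the noise is monotone and independent over time. We determine how far the independence can be relaxed.

Let the noise have any serial dependence with positive joint densities, and let a randomized trial follow arbitrarily many individuals for $T$ steps. Suppose the $M$-dimensional dynamics are $L$-contracting, are bi-Lipschitz in the noise, and satisfy a surjectivity condition and a treatment-relevance condition. We prove that the trial determines the counterfactual states at all times to within $O(\beta^{-T})$, where
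$$\beta=\min_{1\le r\le M}\lceil L^{-r}\rceil^{1/r}\ \ge\ 2^{1/M}.$$
This rate is sharp whenever none of $L^{-1},\dots,L^{-M}$ is an integer.

For each controllable, invertible, contracting linear Gaussian model, we find the exact rate, which depends on the arithmetic of the eigenvalues. A scalar autoregressive coefficient with denominator $q$ gives error of order $q^{-T}$, whereas an irrational one gives exact identification at $T=3$. In these models the same rate is a lower bound on the worst-case unfairness of policies that keep responding to the current state, whatever the sample size.

## 1 Introduction

A sequential policy is counterfactually fair if changing an individual's sensitive attribute, with the exogenous noise and past actions held fixed, does not change the distribution of its decisions. Such a policy can be built from the individual's counterfactual states in all sensitive groups. These states are unobserved, so the guarantee depends on how well a training study determines them.

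Zhang et al. (2026) show that they are determined by one-step conditional quantiles when each state coordinate is strictly increasing in its own noise variable. Their proof also requires the current noise to be independent of the past. This is a substantial restriction in digital health. Their own illustrations of monotone noise include a patient's underlying pain and the weather, and both persist over time.

Without independence, one-step quantile matching can be inconsistent. Take $S_t=ZA_{t-1}+U_t$, with fair-coin actions and autocorrelated Gaussian AR(1) noise. For $t\ge2$, the law of $S_t$ given $(S_{t-1},A_{t-1})$ is Gaussian in group $0$ and a non-Gaussian mixture in group $1$. The true counterfactual map is a translation, so it cannot match these two laws.

Conditioning on the whole history repairs the method within the time window of the trial. A deployed policy, however, usually runs for longer than the trial. If the noise has unrestricted memory, only the stationarity of the structural equations connects the two periods. This paper determines how much that connection provides.

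**Related work.** Counterfactual fairness is due to Kusner et al. (2017). Wang et al. (2025) formulated it for RL under additive noise, and Zhang et al. (2026) extended their method to monotone noise. Lower bounds are known for single-stage fair regression (Generali Lince et al., 2026) and causal bandits (Huh et al., 2026). Identification within a fixed window follows from the uniqueness of increasing triangular maps (Rosenblatt, 1952), as used by Plečko and Meinshausen (2020) and Chen and Du (2025).

The closest work in technique is by Torgovitsky (2015) and D'Haultfœuille and Février (2015). They identify static nonseparable models by iterating quantile maps between the values of a discrete instrument, and the latter paper exhibits a periodic obstruction to identification. We borrow this orbit viewpoint. In our setting the dynamics create new maps at every step, the state is multivariate, and the question is how fast the obstruction shrinks. Chernozhukov et al. (2013) study identified sets that shrink with $T$ for average and quantile effects in panels, through a different mechanism.

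**Contributions.** First, under Assumptions 1–4 below, we bound the identification error for nonlinear models with arbitrary serial dependence. The base of the bound stays above $2^{1/M}$ however weak the contraction is. Second, we compute the exact order of the error for linear Gaussian models and show that they attain the worst case. Third, we derive an unfairness lower bound for arbitrary policies. We also give an estimator that attains its order as the number of individuals grows.

## 2 Preliminaries

### 2.1 Data Generating Process and Notation

The sensitive attribute $Z$ and the actions $A_t$ take finitely many values. The states $S_t\in\mathbb R^M$ satisfy
$$S_0=f_0(Z,U_0),\qquad S_t=f(Z,S_{t-1},A_{t-1},U_t).$$
A *model* $\mathcal M$ consists of $(f_0,f)$ and the law of the noise process. Bars denote histories, $|\cdot|$ is the max norm, and $\|\cdot\|_\infty$ is its operator norm.

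**Assumption 1 (Monotone noise with arbitrary memory).** The functions $f_0$ and $f$ are continuous. Their $i$-th coordinates depend on $u$ only through $u^{(i)}$ and are increasing bijections of $\mathbb R$ in that variable. The process $(U_t)$ is independent of $Z$ and of the randomization of the actions. Each $\bar U_t$ has an almost everywhere positive density.

**Assumption 2 (Lipschitz conditions).** For constants $L\in(0,1)$ and $H\ge1$, the function $f$ is $L$-Lipschitz in the state. All difference quotients of $f_0^{(i)}$ and $f^{(i)}$ in $u^{(i)}$ lie in $[1/H,H]$.

A *trial of length $T\ge1$* records $(Z,\bar S_T,\bar A_{T-1})$ for $N$ independent individuals. Each group has positive probability, and a known behavior policy gives every action positive probability after every history.

An *arm* is a pair $\alpha=(z,\bar a_{T-1})$. Let $\Phi_\alpha$ map the noise $\bar u_T$ to the states $\bar s_T$ in that arm. Dividing out the behavior probabilities shows that the law of the data determines the laws of $\Phi_\alpha(\bar U_T)$ for all $\alpha$, and conversely. Two models are *$T$-equivalent* if these laws agree.

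### 2.2 Counterfactual Fairness and Ambiguity

A history $(z,\bar s_t,\bar a_{t-1})$ determines $\bar u_t$. Running the equations with this noise, the same actions and attribute $z'$ gives the counterfactual state $S_t^{z'}$. The augmented state is $\tilde S_t=(S_t^{z'})_{z'}$.

The unfairness of a history-dependent policy at time $t$ is
$$\mathsf U_t(\pi;\mathcal M)=\max_{z,z'}\ \mathbb E\,\mathrm{TV}\big(\pi_t(\cdot\mid z,\bar S_t^{z},\bar A_{t-1}),\ \pi_t(\cdot\mid z',\bar S_t^{z'},\bar A_{t-1})\big),$$
where $\pi$ generates the actions in group $z$. Up to constants, this is the per-step criterion of Zhang et al.

**Definition 1 (Ambiguity).** Let $\mathcal M'$ range over the $T$-equivalent models satisfying Assumptions 1 and 2. The ambiguity $\mathrm{Amb}_T(\mathcal M)$ is the supremum of the distance between the counterfactual states that $\mathcal M$ and $\mathcal M'$ assign to the same history. The supremum is over $\mathcal M'$, all times $t\ge0$, all histories and all $z'$.

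No number of individuals can resolve this ambiguity.

## 3 Identification and Estimation by Residual Matching

Fix a reference group $z_0$. Give two of its members the same noise and possibly different actions. Their states $(s_t,s_t')$ form a *twin pair* at time $t$. For $t\ge1$, fix the past noise and let $u_t$ vary. The resulting pairs form the graph of the *twin map*
$$c=f(z_0,s'_{t-1},a'_{t-1},\cdot)\circ f(z_0,s_{t-1},a_{t-1},\cdot)^{-1}.$$
This map acts on each coordinate by an increasing bijection. Let $G_t$ be the group generated by the twin maps at times up to $t$, with $G_0$ trivial.

**Theorem 1 (What a trial reveals).** *Let two $T$-equivalent models satisfy Assumption 1, with transition functions $f$ and $g$. Define $k(z,s,a,\cdot)=g(z,s,a,\cdot)^{-1}\circ f(z,s,a,\cdot)$.*

*(a) The models assign the same counterfactual states at all times $t\le T$.*

*(b) There is a continuous $\kappa$ such that $k(z,f_0(z,w),a,u)=\kappa(f_0(z_0,w),u)$ for all $z,w,a,u$. Each function $\kappa(\cdot,u)$ is $G_{T-1}$-invariant.*

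*(c) If every continuous $G_{T-1}$-invariant function is constant, the models assign the same counterfactual states at all times.*

**Estimation.** Let $\mathcal F$ consist of the pairs $(g_0,g)$ that satisfy the conditions on structural functions in Assumptions 1 and 2. Require also that $|g_0(z,0)|$ and $|g(z,0,a,0)|$ are at most a known constant. The estimator has three steps.

1. In each arm, form the empirical law of $\bar S_T$ with normalized inverse behavior probability weights.
2. For each candidate in $\mathcal F$, invert its equations to obtain a law of residual trajectories in each arm.
3. Select the candidate that minimizes the largest bounded-Lipschitz distance between the residual laws of two arms.

This is a minimum-distance-from-independence estimator in the sense of Manski (1983). At deployment, the selected equations are used to estimate $\tilde S_t$.

## 4 Theoretical Analysis

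The upper bound uses two conditions on the reference group in the true model. Competing models need not satisfy them.

**Assumption 3 (State dependence).** For some $a_*$ and $u_*$, the map $\sigma(s)=f(z_0,s,a_*,u_*)$ is onto $\mathbb R^M$.

**Assumption 4 (Treatment relevance).** There are $t_0\ge1$ and $D>0$ with the following property. Consider the twin maps at times up to $t_0$ that move no point by more than $D$. Under the group they generate, the orbit of the origin comes within a fixed finite distance of every point of $\mathbb R^M$.

For additive noise, Assumption 4 says that the differences between twins span $\mathbb R^M$. For linear models it is controllability. For $M=1$ it holds with $t_0=1$ if some $s,a,a'$ satisfy $0<f(z_0,s,a',u)-f(z_0,s,a,u)\le D$ for all $u$.

**Theorem 2 (Ambiguity bound).** *Under Assumptions 1–4, for $T\ge t_0+M+1$,*
$$\mathrm{Amb}_T(\mathcal M)\le\frac{2H^2M^3D}{1-L}\,\beta^{-(T-t_0-M)},\qquad \beta=\min_{1\le r\le M}\lceil L^{-r}\rceil^{1/r}.$$

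For the lower bounds, take $Z,A_t\in\{0,1\}$ with equally likely groups, and consider
$$\mathcal M_0:\qquad S_0=U_0,\qquad S_t=BS_{t-1}+b\,(A_{t-1}+Z)+U_t. \tag{1}$$
Here $B$ is invertible, $\|B\|_\infty<L$, and $b,Bb,\dots,B^{M-1}b$ span $\mathbb R^M$. The noises are independent, with $U_t\sim N(0,I)$ for $t\ge1$. The variable $U_0$ has the stationary law of $X_t=BX_{t-1}+U_t$, and we set $X_0=U_0$.

An integer polynomial is *primitive* if its coefficients have no common factor. Consider the primitive polynomials that divide $\det(xI-B)$ in $\mathbb R[x]$ and have degree $r\ge1$ and leading coefficient $q>0$. Let $\theta$ be the minimum of $q^{1/r}$ over them, with $\theta=\infty$ if there are none.

All roots of such a polynomial are nonzero and lie inside the unit disc, so $\theta>1$. Equivalently, $\log\theta$ is the least Weil height of an algebraic eigenvalue whose conjugates are all eigenvalues. Below, $c$ and $C$ denote positive constants that do not depend on $T$ or $N$.

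**Theorem 3 (Exact rate for linear models).** *Consider model (1) and $T\ge2M+1$.*

*(a) If $\theta=\infty$, the ambiguity is zero, even when competing models need only satisfy Assumption 1.*

*(b) If $\theta<\infty$, then $c\,\theta^{-T}\le\mathrm{Amb}_T(\mathcal M_0)\le C\theta^{-T}$. If competing models need only satisfy Assumption 1, the ambiguity is infinite.*

**Corollary 1 (Sharp worst case).** *Suppose that none of $L^{-1},\dots,L^{-M}$ is an integer, that $t_0\ge M$, and that there are two groups and two actions. The supremum of $\mathrm{Amb}_T$ over models satisfying Assumptions 1–4 is of exact order $\beta^{-T}$.*

*In particular, if $L>2^{-1/M}$, the shortest trial that guarantees ambiguity at most $\varepsilon$ has length $M\log_2(1/\varepsilon)+O(1)$ as $\varepsilon\to0$.*

A policy might try to be fair without estimating counterfactual states. The next theorem shows that this does not help, unless the policy stops responding to new information.

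**Theorem 4 (Unfairness lower bound).** *Consider model (1) with $\theta<\infty$ and $T\ge2M+1$. There are a time $t_*\in(T,T+C]$ and two models $\mathcal M_1,\mathcal M_2$ that are $T$-equivalent to $\mathcal M_0$, satisfy Assumptions 1–4 and have stationary noise for $t\ge1$, such that every policy satisfies*
$$\sum_{i=0}^2\mathsf U_{t_*}(\pi;\mathcal M_i)\ \ge\ c\,\theta^{-T}\,\big|\mathrm{Cov}(A_{t_*},U_{t_*}^{(1)})\big|-C\theta^{-2T}.$$
*The covariance is computed under $\pi$ in group $0$ of $\mathcal M_0$.*

Let $\mathrm{SG}$ denote the optimal fair $\gamma$-discounted value minus the value of the policy.

**Corollary 2 (Fairness against value).** *In the setting of Theorem 4, there is a bounded Lipschitz reward such that, for all large $T$, every $N$ and every learning algorithm,*
$$\max_{i}\ \mathbb E\big[\mathrm{SG}(\hat\pi;\mathcal M_i)+\mathsf U_{t_*}(\hat\pi;\mathcal M_i)\big]\ \ge\ c\min\{\gamma,1/\theta\}^T.$$

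For the matching guarantee, let $\psi$ be a given decision rule on augmented states. Call it *stable* if, under every policy, in every group and at every time,
$$\mathbb E\sup_{|e|\le x}\mathrm{TV}\big(\psi(\tilde S_t+e),\psi(\tilde S_t)\big)\le C_\psi x\qquad\text{for all }x>0.$$
Lipschitz randomized rules are stable. So are greedy rules for a Lipschitz score that satisfies a uniform margin condition with exponent one.

**Theorem 5 (Attainability).** *Suppose that Assumptions 1 and 2 hold, $(f_0,f)\in\mathcal F$, and $\psi$ is stable. Let $\hat\pi_N$ apply $\psi$ to the augmented states estimated in Section 3. Almost surely, for every $t$,*
$$\limsup_{N\to\infty}\mathsf U_t(\hat\pi_N;\mathcal M)\le2C_\psi\,\mathrm{Amb}_T(\mathcal M).$$
*If rewards are bounded by $R_{\max}$, the discounted values of $\hat\pi_N$ and of the oracle policy $\psi(\tilde S_t)$ differ asymptotically by at most $2R_{\max}C_\psi\mathrm{Amb}_T(\mathcal M)/(1-\gamma)^2$.*

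## 5 Examples

**Scalar autoregression.** Let $M=1$ and $B=\rho$, with $0<|\rho|<L$. If $\rho$ is irrational, three transitions identify every counterfactual state. If $\rho$ has denominator $q$ in lowest terms, the ambiguity is of order $q^{-T}$. Thus $\rho=0.5$ gives $2^{-T}$, while $\rho=0.51$ gives $100^{-T}$.

For $\rho=1/2$ and $b=1$, the obstruction is easy to see. During the trial, treatments and group membership shift the state by dyadic numbers with bounded denominators. They therefore leave $\cos(2^T\pi S_{t-1})$ unchanged. The trial cannot tell whether this term belongs to the dynamics or to the memory of the noise. Later the shifts become finer, and the two explanations predict different counterfactuals.

**Nonadditive noise.** The scalar model $S_t=\eta(\rho S_{t-1}+A_{t-1}+Z+U_t)$ satisfies Assumptions 2–4 when $\eta$ is increasing and bi-Lipschitz and $0<|\rho|\,\mathrm{Lip}(\eta)\le L$. Its ambiguity is $O(2^{-T})$ for every such $\eta$.

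**State-dependent treatment effects.** In CMDP 2 of Zhang et al., the noise is additive and the treatment effect is a nonconstant affine function of the state. Hence $G_1$ contains all translations. By Theorem 1(c), two transitions identify its counterfactual states under any serial dependence allowed by Assumption 1.

## 6 Conclusion

Independence of the noise can be removed from the identification theory of counterfactually fair RL, at a price in trial length. Under Assumptions 1–4, every $M$ further steps halve the error bound. For $L>2^{-1/M}$, no method can improve on this rate.

**Limitations.** The results concern trial length, and we prove no convergence rate in $N$. The estimator is not claimed to be computationally efficient. Theorem 5 implements a given rule and does not learn the optimal one. The noise must have full support, which excludes bounded state spaces. The rate at the exceptional values of $L$ in Corollary 1 is left open.

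**Directions for future research.** The joint dependence of the error on $N$ and $T$ remains to be found. It would also be useful to treat noncontracting dynamics and models in which treatment reaches only part of the state space.

## A Proofs of Theorems

### A.1 Proof of Theorem 1

Let $\Psi_\alpha$ be the trajectory map of the second model, and put $J_\alpha=\Psi_\alpha^{-1}\Phi_\alpha$. Order the scalar coordinates by time and then by index. Each $J_\alpha$ is an increasing triangular homeomorphism that sends the first noise law to the second. Hence $J=J_{\alpha'}^{-1}J_\alpha$ preserves the first noise law.

Suppose $J$ fixes the first $j-1$ coordinates. For almost every value of these coordinates, its $j$-th coordinate is an increasing bijection that preserves a conditional law with positive density. That bijection is the identity. By continuity and induction, $J$ is the identity.

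Thus $J_\alpha$ does not depend on $\alpha$. Equivalently, $\Phi_{\alpha'}\Phi_\alpha^{-1}=\Psi_{\alpha'}\Psi_\alpha^{-1}$, which proves (a).

For $t\ge1$, the time-$t$ block of $J_\alpha(\bar u)$ is $k(z,s_{t-1},a_{t-1},u_t)$, where $\bar s=\Phi_\alpha(\bar u)$. Taking $t=1$ gives the formula in (b). Taking $2\le t\le T$ shows that $\kappa(\cdot,u)$ agrees on every twin pair at time $t-1$. This proves (b).

In case (c), we have $f(z,s,a,u)=g(z,s,a,\kappa(u))$, where $\kappa$ does not depend on the state. The counterfactual states agree at time $0$ by (a), and at all later times by induction. ∎

### A.2 Proof of Theorem 2

Assumptions 1–4 are in force. Let $\mathcal E_n$ be the additive group of Lipschitz functions $F:\mathbb R^M\to\mathbb R$ whose difference on every twin pair at times up to $n$ is an integer. By continuity, $F\circ c-F$ is then a constant $\chi_F(c)\in\mathbb Z$ for each $c\in G_n$. The map $\chi_F$ is a homomorphism.

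Applying $\sigma$ to both members of a twin pair gives a twin pair one step later. Therefore
$$F\in\mathcal E_n\quad\Longrightarrow\quad F\circ\sigma\in\mathcal E_{n-1}. \tag{2}$$

We first show that a nonconstant invariant function produces an unbounded element of $\mathcal E_n$. We then show that every such element is steep.

#### A.2.1 Reduction to translations

The first lemma adapts the classical construction of translation numbers from an invariant measure on the line.

**Lemma A1.** *Let $F_1,\dots,F_m$ be $\lambda$-Lipschitz, with $F_j\circ c-F_j$ constant for each $c\in G_n$. There are a map $\Theta(s)=(\Theta_i(s^{(i)}))_{i\le M}$ and a homomorphism $\tau:G_n\to\mathbb R^M$ such that each $\Theta_i$ is nondecreasing and $\lambda$-Lipschitz, $\Theta(0)=0$, and*
$$\Theta\circ c=\Theta+\tau(c),\qquad |F_j(s)-F_j(s')|\le\|\Theta(s)-\Theta(s')\|_1.$$

*Proof.* Let $d_i(y,y')$ be the supremum of $|F_j(s)-F_j(s')|$ over $j$ and over pairs $s,s'$ that have $i$-th coordinates $y,y'$ and agree elsewhere. This is a pseudometric bounded by $\lambda|y-y'|$.

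Each $c\in G_n$ is a product of increasing bijections $c_i$, and it preserves differences of $F_j$. Hence $d_i(c_iy,c_iy')=d_i(y,y')$.

Let $\Theta_i(y)$ be the signed $d_i$-length of the segment from $0$ to $y$. Since $c_i$ preserves length and order, $\Theta\circ c-\Theta$ is a constant $\tau(c)$. These constants add under composition. The last inequality follows by changing one coordinate at a time. ∎

We use the transference theorem of Banaszczyk (1993). If a full lattice in $\mathbb R^d$ has Euclidean covering radius $\varrho$, its dual contains a nonzero vector of Euclidean norm at most $d/(2\varrho)$.

**Lemma A2.** *Let $n\ge t_0$, and let $h$ be nonconstant, $\lambda$-Lipschitz and $G_n$-invariant. Then $\mathcal E_n$ contains an unbounded function $F$ with*
$$\mathrm{Lip}(F)\,(\sup h-\inf h)\le M^2\lambda/2.$$

*Proof.* Apply Lemma A1 to $h$. Let $I$ be the set of indices with $\Theta_i\not\equiv0$, which is nonempty.

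If $\tau_i\equiv0$, then $\Theta_i$ vanishes on the $i$-th coordinates of the orbit $G_n0$. These are unbounded in both directions by Assumption 4, so monotonicity gives $\Theta_i\equiv0$. Thus $\tau_i\not\equiv0$ for $i\in I$, and $\Theta$ maps onto $\mathbb R^I$.

By Assumption 4 again, the subgroup $\tau(G_n)=\Theta(G_n0)$ has a finite Euclidean covering radius $\varrho$ in $\mathbb R^I$. For any $s,s'$ and $c$,
$$|h(s)-h(s')|=|h(cs)-h(s')|\le\|\Theta(s)+\tau(c)-\Theta(s')\|_1.$$
Minimizing over $c$ gives $\sup h-\inf h\le\sqrt M\varrho$. In particular, $\varrho>0$.

The closure of $\tau(G_n)$ is therefore the sum of a proper subspace and a full lattice in its orthogonal complement. That lattice has covering radius $\varrho$. Transference gives $\xi\ne0$ in $\mathbb R^I$ with $\xi\cdot\tau(G_n)\subset\mathbb Z$ and $\|\xi\|_2\le M/(2\varrho)$.

The function $F=\xi\cdot\Theta$ lies in $\mathcal E_n$, is unbounded, and has Lipschitz constant at most $\lambda M^{3/2}/(2\varrho)$. ∎

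#### A.2.2 A lattice of functions

Let $\mathcal L$ be the real vector space of Lipschitz functions modulo bounded Lipschitz functions. For $v\in\mathcal L$, let $\|v\|$ be the infimum of the Lipschitz constants of its representatives. Let $\Gamma$ be the image of $\mathcal E_{t_0}$ in $\mathcal L$, and let $W$ be its real span.

**Lemma A3.** *The space $W$ has dimension at most $M$, and $\|\cdot\|$ is a norm on it. Every nonzero $v\in\Gamma$ has $\|v\|\ge1/D$. In particular, $\Gamma$ is a lattice in $W$.*

*Proof.* Extend $\chi_F$ linearly to real combinations $F$ of elements of $\mathcal E_{t_0}$. Suppose $\chi_F$ vanishes on all the twin maps specified in Assumption 4. Then $F$ is constant on the orbit in that assumption, and being Lipschitz, it is bounded.

Otherwise, one of these maps $c$ has $\chi_F(c)\ne0$. For every $m\geq1$,
$$F(c^m0)-F(0)=m\chi_F(c),\qquad |c^m0|\le mD.$$
Every bounded perturbation of $F$ therefore has Lipschitz constant at least $|\chi_F(c)|/D$. This proves both claims about the norm.

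Now take $F_1,\dots,F_{M+1}\in\mathcal E_{t_0}$ and apply Lemma A1. It gives $|\chi_{F_j}(c)|\le\|\tau(c)\|_1$. Each $\chi_{F_j}$ is thus a Lipschitz homomorphism on the subgroup $\tau(G_{t_0})\subset\mathbb R^M$.

Such a homomorphism is the restriction of a linear functional. To see this, choose a basis of the span from within the subgroup, and subtract the linear functional that agrees with the homomorphism on that basis. The remainder is Lipschitz and vanishes on a full lattice in the span. It is a bounded homomorphism, so it is zero.

The $M+1$ homomorphisms are therefore linearly dependent. The corresponding combination of the $F_j$ is bounded, by the first paragraph. ∎

Define $\mathcal K$ on $\mathcal L$ by $\mathcal K[F]=[F\circ\sigma]$. Assumption 2 gives $\|\mathcal Kv\|\le L\|v\|$. Assumption 3 makes $\mathcal K$ injective. The next argument is a quantitative version of the one behind Fatou's lemma on integer linear recurrences.

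**Lemma A4.** *Let $n\ge t_0+M$, and let $F\in\mathcal E_n$ be unbounded. The minimal polynomial of $[F]$ under $\mathcal K$ is proportional to a primitive integer polynomial $p$ of degree $r\in\{1,\dots,M\}$. Its leading coefficient $q>0$ satisfies*
$$q\ge L^{-r},\qquad (M+1)D\,\mathrm{Lip}(F)\ge q^{(n-t_0-M+1)/r}.$$

*Proof.* Put $m=n-t_0$, $\ell=\mathrm{Lip}(F)$ and $v_j=\mathcal K^j[F]$. By (2), the vectors $v_0,\dots,v_m$ lie in $\Gamma$. Each has norm at most $\ell$.

Let $r$ be the least integer for which $v_0,\dots,v_r$ are dependent. Lemma A3 gives $1\le r\le M$. Since these are lattice vectors, their relation can be written as $p(\mathcal K)v_0=0$, with $p$ primitive and leading coefficient $q>0$. A polynomial annihilates $v_0$ exactly when $p$ divides it.

The space $V=\mathrm{span}(v_0,\dots,v_{r-1})$ is invariant under $\mathcal K$. On $V$, the characteristic polynomial of $\mathcal K$ is $p/q$. Injectivity gives $p(0)\ne0$, and contraction gives
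$$1/q\le|p(0)|/q=|\det(\mathcal K|_V)|\le L^r.$$

Let $\Lambda_j\subset\Gamma\cap V$ be the group generated by $v_0,\dots,v_j$. Fix $r\le j\le m$ and a nonzero integer $d$. We have $dv_j\in\Lambda_{j-1}$ exactly when $p$ divides some integer polynomial of degree $j$ with leading coefficient $d$. By Gauss's lemma, this happens exactly when $q$ divides $d$. Hence
$$[\Lambda_m:\Lambda_{r-1}]=q^{m-r+1}.$$

The centered half-open parallelepiped spanned by $v_0,\dots,v_{r-1}$ therefore contains $q^{m-r+1}$ points of $\Lambda_m$. They lie in the ball of radius $r\ell/2$ in $V$ and are $1/D$-separated. Comparing volumes gives
$$q^{m-r+1}\le(1+rD\ell)^r.$$
Since $D\ell\ge1$ and $r\le M$, the claim follows. ∎

#### A.2.3 Main proof

Let $g$ belong to a competing model, and take $\kappa$ from Theorem 1. The identity $g(z_0,s,a,\kappa(s,u))=f(z_0,s,a,u)$ and Assumption 2 show that each coordinate of $\kappa(\cdot,u)$ is $2H$-Lipschitz.

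Apply Lemmas A2 and A4 with $n=T-1$. Since $q^{1/r}\ge\beta$, the oscillation of each such coordinate is at most
$$\omega=2HM^3D\,\beta^{-(T-t_0-M)}.$$
By Theorem 1(b), this also bounds the oscillation of $k(z,s,a,u)$ over $(z,s,a)$.

Fix a history in group $z$, with noise $\bar u$ under the true model. Let $y_t$ and $y_t'$ be its counterfactual states in group $z'$ under the two models. Then $y_0=y_0'$, and
$$y_t=g\big(z',y_{t-1},a_{t-1},k(z',y_{t-1},a_{t-1},u_t)\big),$$
$$y_t'=g\big(z',y'_{t-1},a_{t-1},k(z,s_{t-1},a_{t-1},u_t)\big).$$
Thus $|y_t-y_t'|\le L|y_{t-1}-y'_{t-1}|+H\omega$. It follows that $|y_t-y_t'|\le H\omega/(1-L)$ for every $t$. ∎

### A.3 Proofs of Theorem 3 and Corollary 1

**Upper bounds.** Take $z_0=0$. The group $G_n$ consists of the translations by integer combinations of $b,\dots,B^{n-1}b$. Assumptions 3 and 4 hold with $\sigma(s)=Bs$, $t_0=M$ and $D=|b|$.

Let $F\in\mathcal E_M$. Subtracting the linear function with the same increments along $b,\dots,B^{M-1}b$ leaves a periodic function. Hence $[F]$ is represented by $s\mapsto\xi\cdot s$, and $\mathcal K$ acts by $\xi\mapsto B^\top\xi$.

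The polynomial in Lemma A4 therefore divides $\det(xI-B)$, so $q^{1/r}\ge\theta$. When $\theta<\infty$, the proof of Theorem 2 now gives the upper bound with $\theta$ in place of $\beta$.

When $\theta=\infty$, the group $G_{2M}$ is dense among all translations. Otherwise a nonzero linear function would belong to $\mathcal E_{2M}$, and Lemma A4 would produce an integer divisor. Theorem 1(c) then proves (a).

**A frequency that the trial cannot detect.** Let $p(x)=\sum_{l=0}^r p_lx^l$ attain $\theta$, with $p_r=q$. By controllability, the map
$$\xi\longmapsto (y_k)_{k\ge0},\qquad y_k=\xi\cdot B^kb,$$
is a bijection onto the solutions of the recurrence with characteristic polynomial $\det(xI-B)$. These include all solutions of $\sum_l p_ly_{k+l}=0$. For the latter, $\|\xi\|_1\le C\max_{k<r}|y_k|$.

Consider initial values $(y_0,\dots,y_{r-1})\in\mathbb Z^r$. Requiring one more term to be an integer imposes one congruence modulo $q$. The initial values for which $y_0,\dots,y_{T-1}$ are integers thus form a subgroup of index at most $q^T$. By the pigeonhole principle, it contains a nonzero vector of max norm at most $q^{T/r}$. Fix the corresponding $\xi$, so that $\|\xi\|_1\le C\theta^T$.

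The sequence $y_k$ tends to zero. It is not eventually zero, since $B$ is invertible and the system is controllable. There is therefore a first index $j\ge T$ with $y_j\notin\mathbb Z$. The recurrence gives $qy_j\in\mathbb Z$, so $y_j$ is at distance at least $1/q$ from the integers.

The function $s\mapsto\xi\cdot s$ belongs to $\mathcal E_j$. Lemma A4 gives $\|\xi\|_1\ge c\,\theta^j$, and hence $j\le T+C$. Put $t_*=j+2$.

**Two equivalent models.** Let $e_1$ be the first coordinate vector, and set
$$\eta_1(s)=\epsilon\cos(2\pi\xi\cdot s),\qquad \eta_2(s)=\epsilon\sin(2\pi\xi\cdot s).$$
Define $\mathcal M_i$ by $S_0=V_0=U_0$ and
$$S_t=BS_{t-1}+\eta_i(S_{t-1})e_1+b(A_{t-1}+Z)+V_t,\qquad V_t=U_t-\eta_i(X_{t-1})e_1.$$
The map $\bar U_t\mapsto\bar V_t$ is a triangular bijection with unit Jacobian, so Assumption 1 holds. The process $(V_t)_{t\ge1}$ is stationary.

Choose $\epsilon=c\,\theta^{-T}\le1/2$, with $c$ small enough that $\|B\|_\infty+2\pi\epsilon\|\xi\|_1\le L$. Assumption 2 then holds. A bounded continuous perturbation of an invertible linear map is onto by Brouwer's theorem, which gives Assumption 3.

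In $\mathcal M_0$, we have
$$S_t-X_t=\sum_{k<t}B^kb\,(A_{t-1-k}+Z).$$
Thus $\eta_i(S_t)=\eta_i(X_t)$ in every arm for $t\le j$. By induction, the three models produce identical states from the same $U$ up to time $j+1=t_*-1$. They are therefore $T$-equivalent, and they share the twin maps required in Assumption 4.

At time $t_*$, the group-$z$ state in $\mathcal M_i$ equals the one in $\mathcal M_0$ plus $\delta_i^ze_1$, where
$$\delta_i^z=\eta_i(S^z_{t_*-1})-\eta_i(X_{t_*-1}),\qquad|\delta_i^z|\le2\epsilon.$$
Moreover, $\xi\cdot(S^1_{t_*-1}-S^0_{t_*-1})\equiv y_j\pmod 1$. For every history, therefore,
$$\sum_{i=1}^2|\delta_i^1-\delta_i^0|\ \ge\ \epsilon\,\big|e^{2\pi\sqrt{-1}\,y_j}-1\big|\ \ge\ 4\epsilon/q. \tag{3}$$

Given a group-$0$ history, $\mathcal M_i$ and $\mathcal M_0$ disagree about $S^1_{t_*}$ by $(\delta_i^1-\delta_i^0)e_1$. Hence $\mathrm{Amb}_T(\mathcal M_0)\ge2\epsilon/q$. Without Assumption 2, $\epsilon$ can be arbitrarily large. This proves Theorem 3. ∎

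**Proof of Corollary 1.** Theorem 2 gives the upper bound. Let $r$ attain $\beta$, and put $q=\lceil L^{-r}\rceil$. The hypothesis on $L$ gives $q^{-1/r}<L$.

Take $B$ block diagonal. Its first block is $q^{-1/r}$ times the cyclic permutation of $r$ coordinates. Its second block is diagonal, with $M-r$ distinct entries in $(0,q^{-1/r})$. Let $b$ equal $D$ in the first coordinate and in the last $M-r$ coordinates, and zero elsewhere.

Both blocks are controllable and their spectra are disjoint, so the system is controllable. Since $qx^r-1$ divides $\det(xI-B)$, we have $\theta\le\beta$. Theorem 3 gives the lower bound. If $L>2^{-1/M}$, then $1<L^{-r}<2$ for all $r\le M$, so $\beta=2^{1/M}$. ∎

### A.4 Proofs of Theorem 4 and Corollary 2

Use the models from Section A.3, and let the policy generate the actions in group $0$. The states and actions before time $t_*$ can be coupled to agree in all three models.

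Put $Y=U_{t_*}^{(1)}$. Let $\mathcal G$ be generated by the earlier noise, the earlier actions and the other coordinates of $U_{t_*}$. Then $Y$ is standard normal and independent of $\mathcal G$, and each $\delta_i^z$ is $\mathcal G$-measurable.

Given $\mathcal G$, write $\pi^z(Y)$ for the probability of action $1$ at time $t_*$ in group $z$ under $\mathcal M_0$. Under $\mathcal M_i$, this probability is $\pi^z(Y+\delta_i^z)$. Put
$$w^z=\mathbb E[Y\pi^z(Y)\mid\mathcal G],\qquad \mathsf U^{(i)}=\mathsf U_{t_*}(\pi;\mathcal M_i).$$

For $|\delta|\le1$, we have
$$\mathbb E\big(e^{\delta Y-\delta^2/2}-1-\delta Y\big)^2=e^{\delta^2}-1-\delta^2\le\delta^4.$$
The Gaussian change of measure therefore gives
$$\big|\mathbb E[\pi^z(Y+\delta)-\pi^z(Y)\mid\mathcal G]-\delta w^z\big|\le\delta^2.$$
Subtracting these expansions for the two groups yields
$$\mathbb E|\delta_i^1w^1-\delta_i^0w^0|\le\mathsf U^{(0)}+\mathsf U^{(i)}+8\epsilon^2.$$

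Cauchy–Schwarz gives $\mathbb E|w^1-w^0|\le(\mathsf U^{(0)})^{1/2}$. Using $2\epsilon(\mathsf U^{(0)})^{1/2}\le\mathsf U^{(0)}+\epsilon^2$, we obtain
$$\mathbb E\big[|\delta_i^1-\delta_i^0|\,|w^0|\big]\le2\mathsf U^{(0)}+\mathsf U^{(i)}+9\epsilon^2.$$
Sum over $i=1,2$, apply (3), and note that $\mathbb Ew^0=\mathrm{Cov}(A_{t_*},Y)$. This gives
$$\sum_{i=0}^2\mathsf U^{(i)}\ge\frac\epsilon q\,|\mathrm{Cov}(A_{t_*},Y)|-5\epsilon^2,$$
which proves Theorem 4. ∎

**Proof of Corollary 2.** Give group $1$ zero reward, and give group $0$ the reward
$$-\min\{1,|s^{(1)}|\}\cdot\mathbf 1\big\{a\ne\mathbf 1\{s^{(1)}>0\}\big\}.$$
Thresholding the group-$0$ counterfactual state is fair and earns the maximal value $0$ in each model. In particular, $\mathrm{SG}\ge0$.

Let $\ell$ be the expected loss at time $t_*$ in group $0$ of $\mathcal M_0$, so that $\mathrm{SG}\ge\gamma^{t_*}\ell/2$. Write $S^{(1)}_{t_*}=m+Y$, where $m$ is independent of $Y$. Since $\mathbb P(|m+Y|\le x)\le x$, the policy departs from the threshold rule with probability at most $2\sqrt\ell$.

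With $\varphi$ the standard normal density, Cauchy–Schwarz gives
$$\mathrm{Cov}(A_{t_*},Y)\ge\mathbb E\varphi(m)-(2\sqrt\ell)^{1/2}.$$
We have $|m|\le|X_{t_*-1}|+|b|/(1-L)$, and $X$ is stationary. Hence $\mathbb E\varphi(m)\ge c$, uniformly over policies and $T$.

For large $T$, every policy therefore satisfies either $\mathrm{SG}(\pi;\mathcal M_0)\ge c\gamma^T$ or $\sum_i\mathsf U^{(i)}\ge c\,\theta^{-T}$. The training data, including the rewards, have the same law in the three models. Averaging over the learned policy completes the proof. ∎

### A.5 Proof of Theorem 5

By the Arzelà–Ascoli theorem, $\mathcal F$ is compact under locally uniform convergence. Its inverse trajectory maps are uniformly Lipschitz and depend continuously on the candidate.

By the strong law of large numbers, the weighted empirical law in each arm converges almost surely in bounded-Lipschitz distance. The empirical criterion thus converges uniformly on $\mathcal F$ to a continuous population criterion, which vanishes at $(f_0,f)$.

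Every limit point of the minimizers consequently has a common residual law across arms. This law is a bi-Lipschitz image of the true noise law, so it has a positive density. Extended by independent Gaussian noise after time $T$, it defines a $T$-equivalent model satisfying Assumptions 1 and 2.

It follows that, almost surely, the error in the estimated augmented state has limit superior at most $\mathrm{Amb}_T$ for every finite history.

Fix $t$ and $x>0$. There are finitely many groups and action sequences of length $t$. The probability that the error exceeds $\mathrm{Amb}_T+x$ for any of them therefore tends to zero. Stability then bounds the expected distance from $\psi(\tilde S_t)$, in either the factual or the counterfactual group, by $C_\psi(\mathrm{Amb}_T+x)+o(1)$. The triangle inequality and $x\downarrow0$ give the unfairness bound.

Finally, couple $\hat\pi_N$ with the oracle policy until their first different action. This occurs at time $t$ with limiting probability at most $C_\psi\mathrm{Amb}_T$. It changes the discounted return by at most $2R_{\max}\gamma^t/(1-\gamma)$. Summing over $t$ gives the value bound. ∎
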